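# When are optimal recommendations calibrated? Accuracy and diversity under arbitrary preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems are often adjusted to be *calibrated*, so that each genre has the same share of the recommendations as it has of the user's consumption. Peng, Raghavan, Pierson, Kleinberg and Garg showed that diversity of this kind can come from utility maximization alone, when the user consumes only $k$ of $n$ recommended items. Their characterization requires disjoint item types and a user who values just one type. What is optimal when preferences overlap?

We answer this question for additive random utility with an arbitrary bounded relevance function. Under Gaussian, logit and similar noise, optimal sets are asymptotically calibrated for every definition of genre at once, at a rate independent of the preferences and their dimension. Consumption probabilities also certify near-optimality. We then find the limiting composition of optimal sets. It is the distribution of the user's favorite item under Gaussian noise, a rate–distortion optimum under exponential tails, and a homogeneous set under heavy tails. For bounded noise in a $d$-dimensional embedding, we obtain a power law that contains both the exponent of Peng et al. and Zador's quantization exponent as limiting cases.

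## 1 Introduction

Ranking items by predicted relevance tends to produce lists of similar items. A common remedy is Steck's standard of calibration [2]: if 30 percent of a user's viewing is action movies, then 30 percent of the recommendations should be. Calibration is usually imposed as a separate goal and traded against accuracy.

Peng et al. [1] gave a reason why it need not be a separate goal. If the user consumes only the best few items, further items of one type have diminishing returns, so the utility-maximizing set is diverse. They computed this diversity when the items fall into disjoint types and the user values only one. Among the i.i.d. value distributions they treat, calibration appears only for the exponential.

Deployed systems have no such partition. Items are points in an embedding, and a user likes many of them to different degrees. Peng et al. leave this setting largely open. Does utility maximization still produce diversity there, and how much?

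We study this question for arbitrary preferences with independent additive noise.

- **Calibration is a general consequence of optimality.** For the usual noise models, all items in an optimal set are consumed almost equally often, and no omitted item would be consumed noticeably more often. The second property is also sufficient for near-optimality (Theorem 1).
- **The noise tail determines which items are recommended.** Gaussian noise reproduces the distribution of favorite items. Exponential tails can eliminate a minority genre. Heavy tails eliminate diversity even when $k=1$ (Theorem 2).
- **Dimension limits over-diversification.** With light-tailed noise of increasing hazard rate, optimal sets in an embedding lie between calibration and the classical optimal quantizer. For log-concave tastes and squared distance, the limiting gap from calibration is at most $1/\sqrt d$ (Theorem 3 and Corollary 4).

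### 1.1 Model

Items are points of a compact metric space $\mathcal V$. The user's taste $u$ is drawn from an arbitrary distribution $\mu$. The **relevance** $f(u,v)\in[0,B]$ is measurable in $u$ and continuous in $v$.

A set of recommendations is a list $S=(v_1,\dots,v_n)$. As in [1], supply is unlimited, so distinct items may occupy the same point. The value of item $i$ is

$$X_i=f(u,v_i)+\varepsilon_i .$$

The $\varepsilon_i$ are i.i.d., independent of $u$, and have a continuous distribution $F$ with finite mean. The recommender knows $\mu$, $f$ and $F$. The user consumes the $k$ items of highest value, and $W(S)$ is the expected sum of these values. We write $S_{n,k}$ for any maximizer of $W$ and call it **optimal**.

Let $\bar F=1-F$, and let $x^*\le\infty$ be the upper endpoint of the noise. For $t<x^*$, define the **mean excess**

$$m(t)=\mathbb E[\varepsilon-t\mid \varepsilon>t].$$

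The noise has **increasing hazard rate** if $\bar F$ is log-concave, in which case $m$ is nonincreasing. We call the noise **regular** if it has increasing hazard rate, $x^*=\infty$, and $m(t+1)/m(t)\to1$. Gaussian, Gumbel (logit), logistic, Laplace and exponential noise are regular.

**Table 1.** Limiting composition of optimal sets. Theorem 1 applies to the two middle rows.

| Noise | Preferences | Limit of $S_{n,k}$ |
|---|---|---|
| Heavy tail | Arbitrary | Only the most accurate items (Thm. 2(iii)) |
| Exponential tail | Arbitrary | A rate–distortion optimum (Thm. 2(ii)) |
| Gaussian-like | Arbitrary, with unique favorites | The distribution of favorites (Thm. 2(i)) |
| Bounded | Density $p$ in dimension $d$ | Density proportional to $p^\gamma$, $\gamma<1$ (Thm. 3) |

### 1.2 An illustrative example: Steck's user with overlapping tastes

**Example 1.** A user prefers romance with probability $0.7$ and action with probability $0.3$. A movie has relevance $1$ if it is of the preferred genre and $0$ otherwise. The user watches one movie. What share of a large optimal set is action?

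With noise uniform on $[0,1]$, a movie of the other genre never wins. This is the setting of [1], and the share tends to $\sqrt{0.3}/(\sqrt{0.3}+\sqrt{0.7})\approx40\%$.

With unbounded noise the genres compete, and Theorem 2 applies. Gaussian noise of any variance gives $30\%$, and Pareto noise gives $0\%$. Exponential or Gumbel noise of scale $T$ gives

$$\max\Big\{0,\ \frac{0.3-0.7e^{-1/T}}{1-e^{-1/T}}\Big\}.$$

This is about $7\%$ at $T=1$, and is zero once $T\ge 1/\log(7/3)$. Exponential values give proportional representation for disjoint types, but they lose this property when tastes overlap.

### 1.3 Intuition for the main result

An item contributes to utility only when it is consumed, and then it contributes the margin by which it beats its replacement. So

$$\text{marginal value}=\Pr(\text{consumed})\times\mathbb E[\text{margin}\mid\text{consumed}].$$

In a large set, an item needs a large noise draw to be consumed. The expected margin is then the mean excess $m(t)$ at a high threshold $t$. Preferences shift this threshold by at most $B$, which barely changes $m(t)$ for regular noise.

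The second factor is therefore nearly the same for all items and all users. An optimal set equalizes marginal values, so it equalizes consumption probabilities.

### 1.4 Related work

The closest work is [1], whose objective we use. Beyond disjoint types, it treats an overlapping example with two types and binary values. It also shows that the uniform distribution optimizes a continuous relaxation with binary values on a sphere.

Kleinberg, Ryu and Tardos [3] optimize calibration as a given objective. Li and Zhu [4] study sampling policies for the expected best item under Gaussian-process utilities. Dong, Jhunjhunwala and Kanoria [5] study sampled menus on a high-dimensional sphere, without item-level noise. We characterize exact optimizers for general preferences.

Several ingredients have precedents.

- For Gumbel noise and $k=1$, $W$ has the classical log-sum form, used for recommendations by Yao et al. [6]. In that case Theorem 2(ii) is essentially known. Its objective comes from rate–distortion theory [7], and agglomeration under strong logit noise goes back to de Palma et al. [8].
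- Gabaix et al. [9] use extreme value theory to relate the noise tail to markups among many symmetric firms. Our central lemma is an estimate of this kind that is uniform over asymmetric relevances.
- Theorem 1 has the form of the Kiefer–Wolfowitz equivalence theorem in experimental design [10].
- Without noise, and with $k=1$, the embedding problem is optimal quantization [11, 12]. Our proof of Theorem 3 follows the variational approach to that problem [13].

## 2 Evaluating diversity

The **representation** of $S$ is the probability measure $r(S)=\frac1n\sum_i\delta_{v_i}$. Limits of representations are weak limits.

Let $P_i$ be the probability that item $i$ is consumed, so that $\sum_iP_i=k$. For $v\in\mathcal V$, let $Q(v)$ be the probability that a new item at $v$ would be consumed if it were added to $S$.

**Definition 1 (calibration).** A set $S$ is **$\delta$-calibrated** if $|P_i-k/n|\le\delta k/n$ for every $i$.

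Equivalently, for every way of grouping the items into genres, each genre's share of consumption is within a factor $1\pm\delta$ of its share of $S$.

A set of identical items is trivially calibrated, since the user has nothing else to consume. The function $Q$ detects what such a set omits.

**Definition 2 ($\gamma$-homogeneity, after [1]).** Suppose tastes are points of $\mathcal V$ with density $p$. A sequence $S_n$ is **$\gamma$-homogeneous** if $r(S_n)$ converges to the distribution with density $p^\gamma/\int p^\gamma$.

Here $\gamma=1$ is proportional representation, and smaller $\gamma$ is more diverse.

## 3 Main results

Section 4 outlines the arguments, and Appendix A gives full proofs.

### 3.1 Calibration for arbitrary preferences

**Theorem 1.** Fix regular noise and a bound $B$. There is a function $\delta=\delta(n/k)$, tending to $0$ as $n/k\to\infty$, such that the following hold for all $\mathcal V,\mu,f$ once $n/k$ is large enough. Neither $\delta$ nor the required size of $n/k$ depends on $\mathcal V,\mu,f$.

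1. **[Optimality implies calibration]** Every optimal set is $\delta$-calibrated and satisfies $Q(v)\le(1+\delta)k/n$ for all $v$. The same is true of any set that no single swap improves.
2. **[Consumption certifies optimality]** Suppose a set $S$ of size $n$ satisfies $Q(v)\le Lk/n$ for all $v$, where $L\ge1$. Then $W(S)\ge W(S')$ for every set $S'$ with $k\le|S'|\le(1-\delta)n/L$.

For $N(0,\sigma^2)$ noise, one can take

$$\delta=O\left(\frac{1+B/\sigma}{\sqrt{\log(n/k)}}\right)$$

with an absolute constant, whenever this ratio is below an absolute threshold.

Theorem 1 gives a sense in which accuracy and diversity agree. Measure an item's accuracy by its probability of being consumed *alongside the other recommendations*. Then an optimal set consists of nearly the most accurate items. Conversely, a set of such items is optimal up to a vanishing fraction of its slots.

The certificate in the second part involves only choice probabilities. It uses no utilities, embeddings or genre labels.

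### 3.2 The limiting composition of optimal sets

For regular noise, let $T=\lim_{t\to\infty}m(t)$. Gaussian noise has $T=0$, and Gumbel noise has $T$ equal to its scale. Let $A_u=\arg\max_v f(u,v)$ be the set of **favorites** of $u$.

**Theorem 2.** Fix $\mathcal V,\mu,f$. Let $n\to\infty$ with $k/n\to0$, and let $\alpha$ be any limit point of $r(S_{n,k})$.

- **(i) [Light tail]** Suppose the noise is regular and $T=0$. If almost every $u$ has a unique favorite $v^*(u)$, then $\alpha$ is the distribution of $v^*(u)$. If $\mathcal V$ is finite, with ties allowed, then $\alpha$ maximizes $\mathbb E\log\alpha(A_u)$.
- **(ii) [Exponential tail]** Suppose the noise is regular and $T>0$. Then $\alpha$ maximizes
$$\mathbb E\log\int e^{f(u,v)/T}\,\alpha(dv).$$
- **(iii) [Heavy tail]** Suppose $x^*=\infty$ and $\bar F(t+1)/\bar F(t)\to1$, as for Pareto or lognormal noise. Then $\alpha$ is supported on the maximizers of $v\mapsto\mathbb E f(u,v)$.

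Part (i) derives proportional representation with no assumption on the geometry or smoothness of tastes. When a user can prefer several types, it gives the Nash product rule of fair division [14].

Part (ii) identifies a trade-off that does persist. By the variational formula for the rate–distortion function [7], $\alpha$ is the distribution of $v$ under a joint law of $(u,v)$ that maximizes

$$\mathbb E f(u,v)-T\cdot\mathrm{MI}(u;v),$$

where MI is mutual information and $u\sim\mu$. The weight $T$ is set by the noise, and parts (i) and (iii) correspond to $T=0$ and $T=\infty$.

### 3.3 User and item embeddings

Now let $\mathcal V$ be a convex body in $\mathbb R^d$ or the unit sphere in $\mathbb R^{d+1}$. Tastes lie in $\mathcal V$ and have a continuous positive density $p$. We drop an additive constant and take

$$f(u,v)=-\|u-v\|^\nu,\qquad \nu>0.$$

On the sphere, $\nu=2$ corresponds to cosine similarity. Let $q=d/\nu$, and let $\omega$ be the volume of the unit ball in $\mathbb R^d$.

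**Theorem 3.** Fix $k$.

**(i) [Bounded noise]** Suppose $x^*<\infty$ and $\bar F(x^*-y)\sim cy^\beta$ as $y\downarrow0$, where $c,\beta>0$. Put $\theta=\beta+q$. Then $\{S_{n,k}\}$ is $\gamma$-homogeneous with

$$\gamma=\frac{\theta}{\theta+1}=\frac{\beta+d/\nu}{\beta+d/\nu+1}.$$

Moreover, with $A=c\,\omega\,\Gamma(q+1)\Gamma(\beta+1)/\Gamma(\theta+1)$,

$$kx^*-W(S_{n,k})\sim(An)^{-1/\theta}\Big(\int p^\gamma\Big)^{1/\gamma}\sum_{j=1}^k\frac{\Gamma(j+1/\theta)}{\Gamma(j)}.$$

Drawing $n$ items independently from the limiting density attains the same asymptotics in expectation.

**(ii) [General light tails]** Suppose $d\ge\nu$, the noise has increasing hazard rate, and $m(t)\to0$ as $t\uparrow x^*$. Then every limit point of $r(S_{n,k})$ has a continuous positive density $\lambda$. Whenever $p(u)\ge p(u')$,

$$\left(\frac{p(u)}{p(u')}\right)^{d/(d+\nu)}\le\frac{\lambda(u)}{\lambda(u')}\le\frac{p(u)}{p(u')}.\tag{1}$$

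Formally setting $d=0$ in part (i) gives the exponent $\beta/(\beta+1)$ of [1]. Setting $\beta=0$ gives Zador's exponent $d/(d+\nu)$. Part (ii) needs no asymptotic formula for the tail: throughout this class, optimal sets are at least proportionally diverse and at most as diverse as an optimal quantizer.

**Corollary 4.** In either part of Theorem 3, suppose $\mathcal V$ is a convex body and $p$ is log-concave. Then every limit point of $r(S_{n,k})$ is within total variation distance $\nu/(2\sqrt d)$ of $p$.

For these tastes, the large departures from proportionality that bounded values cause in [1] disappear in high dimension.

## 4 Sketch of proofs

Let $Y$ be the $k$-th highest value in a set. A new item at $v$ is consumed with probability $\mathbb E\bar F(Z)$, where $Z=Y-f(u,v)$. It adds $\mathbb E[m(Z)\bar F(Z)]$ to the utility.

Lemma A.1 shows that the ratio of these quantities is nearly constant. The difficulty is that the consumption probability may be far below $k/n$, so errors must be small relative to that probability. An exchange argument then gives the first part of Theorem 1, and Poisson approximation gives the second. Parts (i) and (ii) of Theorem 2 follow by passing to the limit in these conditions.

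For Theorem 3, consider items with local density $n\lambda$ near a user. The number whose value exceeds a high threshold $t$ is approximately Poisson with mean $n\lambda G(t)$, where

$$G(t)=\omega\,\mathbb E(\varepsilon-t)_+^{q}.$$

Lemma A.3 turns this approximation into a concave optimization problem for $\lambda$. The upper bound in (1) comes from log-concavity of $G$. The lower bound comes from convexity of $G^{1/q}$, which is Minkowski's inequality.

## 5 Conclusion

Under regular noise, calibration follows from utility maximization for any bounded preferences and any definition of genre. Whether the resulting set is diverse depends on the noise tail. Gaussian tails represent every taste in proportion, while heavier tails favor items that are good on average.

**Limitations and future work.** Our Gaussian error bound decreases only logarithmically, so it does not give small errors for short lists. The limits in Theorems 2 and 3 hold with preferences and dimension fixed. We assume unlimited supply and independent, continuous, additive noise, which excludes the binary values studied in [1]. Theorem 3 shows that calibration can fail without regularity, but we do not prove that regularity is necessary.

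**Broader impacts.** A set can be calibrated to the consumption it induces while omitting a minority genre, as Example 1 shows under logit noise. Calibration to logged consumption is therefore not evidence that all tastes are represented.

## Appendix A. Proofs

We use two standard facts. First, if $N(t)$ counts the values above $t$, then for any real $b$,

$$(\text{sum of the top }k\text{ values})-kb=\int_{\mathbb R}\big(\min\{N(t),k\}-k\mathbf 1_{t<b}\big)\,dt.\tag{2}$$

Second, let $\phi(\Lambda)=\mathbb E\min\{\mathrm{Pois}(\Lambda),k\}$. This function is increasing and strictly concave, with $\phi'(\Lambda)=\Pr(\mathrm{Pois}(\Lambda)<k)$. If $N$ is a sum of independent Bernoulli variables with means $\pi_i$, and $\Lambda=\sum_i\pi_i$, then

$$|\mathbb E\min\{N,k\}-\phi(\Lambda)|\le\sum_i\pi_i^2,\qquad|\Pr(N<k)-\phi'(\Lambda)|\le\max_i\pi_i.\tag{3}$$

For the first bound, couple each Bernoulli variable to a Poisson variable of equal mean, at expected distance $2(e^{-\pi_i}-1+\pi_i)\le\pi_i^2$. The second follows from the total variation bound $\Lambda^{-1}\sum_i\pi_i^2$ of Barbour and Hall [15].

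### A.1 A central lemma

Assume the noise is regular and $n\ge4k$. In this subsection and the next, implied constants depend only on $F$. Write

$$I(t)=\mathbb E(\varepsilon-t)_+=m(t)\bar F(t),\qquad\text{so that}\qquad(\log I)'=-1/m .$$

Set $\kappa=k/(2n)$. Define $b$ and $t_0$ by $\bar F(b)=\kappa$ and $F(t_0)=1/16$, and put $\tau=m(b)$.

Choose $C\ge\max\{1,12B\}$ such that $b-16C\ge t_0$ and

$$\eta:=\frac{m(b-16C)}{m(b+16C)}-1\le1 .$$

Our error parameter is

$$\delta_0=\eta+\tau/C^2+\sqrt\kappa .$$

As $n/k\to\infty$, we have $b\to\infty$ and $\tau\le m(t_0)$. For each fixed $C$, regularity gives $\eta\to0$. Letting $C$ grow slowly with $n/k$, we can therefore arrange that $\delta_0\to0$ and $b-16C\to\infty$.

Integrating $(\log I)'$ and dividing by $m$ gives, for $0\le x\le16C$,

$$\tfrac\kappa2e^{x/(2\tau)}\le\bar F(b-x)\le\kappa e^{x/\tau},\qquad\kappa e^{-2x/\tau}\le\bar F(b+x)\le2\kappa e^{-x/\tau}.\tag{4}$$

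Taking $x=16C$ shows that $\kappa e^{8C/\tau}\le2$. Hence

$$\bar F(b-2C)^2\le\kappa^2e^{4C/\tau}\le\kappa\sqrt{2\kappa}.\tag{5}$$

**Lemma A.1.** Let $Z_0$ be the $k$-th largest of $n'\in\{n-1,n\}$ noise draws, and let $\mathcal E=\{|Z_0-b|\le C\}$. Then

$$\mathbb E[I(Z_0-B);\mathcal E^c]=O(\delta_0\kappa\tau).\tag{6}$$

Moreover, every random variable $Z$ with $|Z-Z_0|\le B$ satisfies

$$\mathbb E I(Z)=(1+O(\delta_0))\,\tau\,\mathbb E\bar F(Z),\tag{7}$$

$$\mathbb E[\bar F(Z);\mathcal E^c]+\mathbb E[\bar F(Z)^2]=O(\delta_0)\,\mathbb E\bar F(Z).\tag{8}$$

*Proof.* We first show that

$$\mathbb E\big[I(Z_0-B)+\tau\bar F(Z_0-B);\mathcal E^c\big]=O\big(\kappa e^{(B-C/2)/\tau}\big).\tag{9}$$

On $\{Z_0>b+C\}$, the integrand is at most $2\tau\bar F(b+C-B)$. This satisfies the required bound by (4).

On $\{Z_0<b-C\}$, monotonicity of $m$ gives

$$\tau\bar F(Z_0-B)\le I(Z_0-B)\le e^{B/\tau}I(Z_0).$$

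Put $U=\bar F(Z_0)$. Considering the cases $Z_0\ge t_0$ and $Z_0<t_0$, we have

$$I(Z_0)\le m(t_0)U+(t_0-Z_0)_+ .$$

Since $U\sim\mathrm{Beta}(k,n'-k+1)$, we have $\mathbb EU^2\le8\kappa^2$. By (4),

$$\mathbb E[U;Z_0<b-C]\le\frac{\mathbb EU^2}{\bar F(b-C)}\le16\kappa e^{-C/(2\tau)}.$$

For $t\le t_0$, the inequality $n'-k\ge n/2$ gives

$$\Pr(Z_0\le t)\le2^nF(t)^{n'-k+1}\le2^{-n}F(t).$$

Thus $\mathbb E(t_0-Z_0)_+=O(2^{-n})=O(\kappa^2)$. This is $O(\kappa e^{-C/(2\tau)})$, because $\kappa e^{8C/\tau}\le2$. We have proved (9).

Now $C\ge12B$, so

$$e^{(3B-C/2)/\tau}\le e^{-C/(4\tau)}\le32\tau^2/C^2=O(\delta_0\tau).\tag{10}$$

Together, (9) and (10) give (6).

By Markov's inequality, $\Pr(Z_0>b)\le n'\kappa/k\le1/2$. Therefore

$$\mathbb E\bar F(Z)\ge\tfrac12\bar F(b+B)\ge\tfrac\kappa2e^{-2B/\tau}.$$

Combining this with (9) and (10),

$$\mathbb E[I(Z)+\tau\bar F(Z);\mathcal E^c]=O(\delta_0)\,\tau\,\mathbb E\bar F(Z).$$

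On $\mathcal E$ we have $|Z-b|\le2C$. There $I(Z)=(1+O(\eta))\tau\bar F(Z)$, and $\bar F(Z)\le\sqrt\kappa$ by (5). This proves (7) and (8). ∎

### A.2 Proof of Theorem 1

Fix a set $S$. Let $Y$ be its $k$-th highest value, and let $Y_{-i}$ be the $k$-th highest value when item $i$ is removed. A subscript $u$ denotes conditioning on the user's taste.

Let $\Delta_i$ be the utility lost by removing item $i$, and let $\Delta^+(v)$ be the utility gained by adding an item at $v$. Then

$$P_{u,i}=\mathbb E_u\bar F(Y_{-i}-f(u,v_i)),\qquad\Delta_{u,i}=\mathbb E_uI(Y_{-i}-f(u,v_i)),$$

$$Q_u(v)=\mathbb E_u\bar F(Y-f(u,v)),\qquad\Delta_u^+(v)=\mathbb E_uI(Y-f(u,v)).$$

Since $0\le f\le B$, each argument is within $B$ of the corresponding order statistic of the noise. Applying (7) and averaging over $u$ gives

$$\Delta_i=(1+O(\delta_0))\tau P_i,\qquad\Delta^+(v)=(1+O(\delta_0))\tau Q(v).\tag{11}$$

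We also compare an item with a new copy of itself. We have $Y\ge Y_{-i}$, with equality when $X_i\le Y_{-i}$. Put $Z=Y_{-i}-f(u,v_i)$. Given the other items, this event has probability $1-\bar F(Z)$. By (8),

$$P_{u,i}\ge Q_u(v_i)\ge\mathbb E_u[\bar F(Z)(1-\bar F(Z))]\ge(1-O(\delta_0))P_{u,i}.\tag{12}$$

**Optimality implies calibration.** Replacing item $i$ by an item at $v$ changes $W$ by at least $\Delta^+(v)-\Delta_i$, since $Y_{-i}\le Y$. If no swap improves $S$, then $\Delta^+(v)\le\Delta_i$ for all $v$ and $i$. By (11),

$$Q(v)\le(1+O(\delta_0))\min_iP_i\le(1+O(\delta_0))k/n .$$

Taking $v=v_j$ and using (12) gives $\max_jP_j\le(1+O(\delta_0))\min_iP_i$. The $P_i$ average to $k/n$, so $S$ is $O(\delta_0)$-calibrated.

**Consumption certifies optimality.** Let $k\le|S'|\le n$, and fix $u$. Let $N(t)$ and $N'(t)$ count the values above $t$ in $S$ and $S'$, with means $\Lambda(t)$ and $\Lambda'(t)$. Note that

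$$\Delta_u^+(v)=\int\Pr(N(t)<k)\,\bar F(t-f(u,v))\,dt,$$

where $\Delta^+$ always refers to additions to $S$. By (2),

$$W_u(S')-W_u(S)=\sum_{v\in S'}\Delta_u^+(v)-\sum_{v\in S}\Delta_u^+(v)+\int D(t)\,dt,$$

where

$$D=\mathbb E\min\{N',k\}-\mathbb E\min\{N,k\}-\Pr(N<k)(\Lambda'-\Lambda).$$

Each item exceeds $t$ with probability at most $\bar F(t-B)$. By (3) and concavity of $\phi$, we get $D(t)\le3n\bar F(t-B)^2$. Using (5),

$$\int_{b-C}^\infty D\le3n\bar F(b-2C)I(b-2C)\le6n\tau\kappa\sqrt{2\kappa}=O(\delta_0k\tau).$$

For $t<b-C$, use $k=2n\kappa\le2n\bar F(t-B)$ and $Y\ge Z_0$ to obtain

$$D(t)\le\Pr(N<k)(k+\Lambda)\le3n\Pr(Z_0\le t)\bar F(t-B).$$

The integral over this range is at most $3n\,\mathbb E[I(Z_0-B);\mathcal E^c]$, which is $O(\delta_0k\tau)$ by (6).

Now average over $u$. By (11), (12) and the hypothesis on $Q$,

$$W(S')-W(S)\le k\tau\Big((1+O(\delta_0))\frac{L|S'|}{n}-1+O(\delta_0)\Big).$$

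This is nonpositive when $|S'|\le(1-\delta)n/L$ and $\delta$ is a large enough multiple of $\delta_0$.

**The Gaussian rate.** Rescale so that $\sigma=1$. Then $m(t)=t^{-1}(1+O(t^{-2}))$, and $b$ has order $\sqrt{\log(n/k)}$. Take $C=\max\{1,12B\}$. When $C/b$ is below a small absolute constant, this choice is admissible and $\delta_0=O(C/b)$. ∎

### A.3 Proof of Theorem 2

Pass to a subsequence along which $r(S_{n,k})\to\alpha$. Let $h(j)$ be the expected sum of the top $k$ of $j$ noise draws. For every set of size $n$,

$$W(S)\le h(n)+\mathbb E\sum_iP_{u,i}\,f(u,v_i).\tag{13}$$

**Part (i).** Let $V$ be chosen uniformly among the consumed items, and let $f^*(u)=\max_vf(u,v)$. We first show that

$$\mathbb E[f^*(u)-f(u,V)]\to0.\tag{14}$$

Fix $\zeta>0$. Using a dense sequence in $\mathcal V$ and dominated convergence, choose $w_1,\dots,w_J$ with $\mathbb E\max_jf(u,w_j)\ge\mathbb Ef^*(u)-\zeta$. A set containing $\ell=\lfloor n/J\rfloor$ copies of each $w_j$ has utility at least $h(\ell)+k(\mathbb Ef^*(u)-\zeta)$. By optimality and (13),

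$$\mathbb E[f^*(u)-f(u,V)]\le\zeta+\frac{h(n)-h(\ell)}k .$$

Apply (7) with $j$ in place of $n$, with $n'=j-1$ and $Z=Z_0$. Here $\mathbb E\bar F(Z_0)=k/j$. Since $m(t)\to0$, we get $h(j)-h(j-1)=o(k/j)$ uniformly for $j>\ell$. Summing gives $h(n)-h(\ell)=o(k)$, which proves (14).

Suppose favorites are unique. For almost every $u$, compactness gives a positive relevance gap outside each neighborhood of $v^*(u)$. Thus (14) implies that the distance from $V$ to $v^*(u)$ tends to zero in probability. By Theorem 1, the law of $V$ is within total variation $o(1)$ of $r(S_{n,k})$. Hence $\alpha$ is the law of $v^*(u)$.

Now suppose $\mathcal V$ is finite. By (14), along a further subsequence, $\Pr(V\in A_u\mid u)\to1$ for almost every $u$. The function $Q_u$ is constant on $A_u$. So for $v\in A_u$, (12) gives

$$n\,r(S_{n,k})(A_u)\,Q_u(v)=\sum_{i:\,v_i\in A_u}Q_u(v_i)\ge(1-o(1))k .$$

Fatou's lemma and Theorem 1 imply, for every $v$,

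$$\mathbb E\big[\mathbf 1_{v\in A_u}/\alpha(A_u)\big]\le1 ,$$

where the ratio is read as $0$ for $v\notin A_u$. In particular, $\alpha(A_u)>0$ almost surely. Integrate this inequality against any distribution $\alpha'$ and apply Jensen's inequality. This gives $\mathbb E\log(\alpha'(A_u)/\alpha(A_u))\le0$.

**Part (ii).** Since $m(t)\to T$, we have $\bar F(t-x)/\bar F(t)\to e^{x/T}$ uniformly for $x\in[0,B]$. On $\mathcal E$ we have $Y\ge b-C\to\infty$. Apply (8) to both $Z=Y$ and $Z=Y-f(u,v)$. Uniformly in $u$ and $v$,

$$Q_u(v)=(1+o(1))\,e^{f(u,v)/T}\,\mathbb E_u\bar F(Y).$$

By (12), $\sum_iQ_u(v_i)=(1+o(1))k$. Therefore

$$\frac nkQ_u(v)=(1+o(1))\frac{e^{f(u,v)/T}}{\int e^{f(u,w)/T}\,r(S_{n,k})(dw)}.$$

Write $K_\alpha(u)=\int e^{f(u,w)/T}\alpha(dw)$. Theorem 1 and bounded convergence give $\mathbb E[e^{f(u,v)/T}/K_\alpha(u)]\le1$ for all $v$. Hence, for any distribution $\alpha'$,

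$$\mathbb E\log(K_{\alpha'}/K_\alpha)\le\log\mathbb E(K_{\alpha'}/K_\alpha)\le0.$$

**Part (iii).** Let $Z_0$ be the $k$-th largest of $n-1$ noise draws. Then $P_{u,i}\le\mathbb E\bar F(Z_0-B)$. Given $\zeta>0$, choose $t_1$ such that $\bar F(t-B)\le(1+\zeta)\bar F(t)$ for $t\ge t_1$. Then

$$P_{u,i}\le(1+\zeta)k/n+\Pr(Z_0<t_1).$$

The last term is exponentially small in $n$, since $k=o(n)$. So $P_{u,i}\le(1+o(1))k/n$ uniformly.

Put $\bar f(v)=\mathbb Ef(u,v)$, which is continuous. By (13),

$$W(S_{n,k})\le h(n)+(1+o(1))k\int\bar f\,dr(S_{n,k}).$$

Taking $n$ copies of a maximizer of $\bar f$ gives utility $h(n)+k\max\bar f$. Thus $\int\bar f\,d\alpha=\max\bar f$. ∎

### A.4 Two lemmas for embeddings

We work in the setting of Section 3.3, with $k$ fixed. Both parts of Theorem 3 have $m(t)\to0$ as $t\uparrow x^*$, which we now assume. Constants may depend on all the fixed data. Define

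$$G(t)=\omega\,\mathbb E(\varepsilon-t)_+^q=\omega q\int_0^\infty z^{q-1}\bar F(t+z)\,dz .$$

This is finite, because the noise is either bounded above or has increasing hazard rate.

For $\zeta>0$, we have $\bar F(y+\zeta)/\bar F(y)\le m(y)/\zeta$. Consequently,

$$G(t+\zeta)/G(t)\to0\qquad\text{as }t\uparrow x^*.\tag{15}$$

**Lemma A.2.** For continuous $\psi\ge0$, let

$$\mathcal K_t\psi(v)=\int_{\mathcal V}\psi(u)\bar F(t+\|u-v\|^\nu)\,du .$$

- (a) $\mathcal K_t\psi\le O(G(t))$ for all $t$.
- (b) As $t\uparrow x^*$, $\mathcal K_t\psi(v)\le(\psi(v)+o(1))G(t)$ uniformly in $v$.
- (c) For every interior point $v$ (every point, on the sphere), $\mathcal K_t\psi(v)/G(t)\to\psi(v)$.
- (d) If $\psi>0$, there is $c'>0$ such that $\mathcal K_t\psi\ge c'G(t)$ everywhere, for all $t$ close enough to $x^*$.

*Proof.* Let $R=(\varepsilon-t)_+^{1/\nu}$. Then $G(t)=\omega\mathbb ER^d$, and $\mathcal K_t\psi(v)$ is the expected integral of $\psi$ over the ball of radius $R$ about $v$ in $\mathcal V$.

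Since $y\le2(y-\zeta)$ for $y>2\zeta$, (15) gives

$$\omega\,\mathbb E[R^d;R^\nu>2\zeta]\le2^qG(t+\zeta)=o(G(t)).$$

So only small radii matter as $t\uparrow x^*$. The four claims follow from continuity of $\psi$ and the corresponding facts about balls of radius $\rho$ in $\mathcal V$. Their volume is $O(\rho^d)$ for all $\rho$. As $\rho\to0$, it is at most $(1+o(1))\omega\rho^d$ uniformly, and asymptotic to $\omega\rho^d$ at interior points. For $\rho\le1$, it is at least a constant times $\rho^d$. ∎

**Lemma A.3.** Along a sequence of $n$, suppose $b_n\to x^*$, $a_n\to0$ and $a_n\ge n^{-O(1)}$. Suppose the functions $G_n(s)=nG(b_n+a_ns)$ converge pointwise to a finite function $g$, and satisfy:

- $G_n(s)\le e^{-s}$ for $s\ge0$;
- $G_n(s)\ge c_0|s|^q$ whenever $s\le-1$ and $b_n+a_ns\ge t_1$, for some fixed $c_0>0$ and $t_1<x^*$.

Define

$$H(x)=\int_{\mathbb R}\big(\phi(xg(s))-k\mathbf 1_{s<0}\big)\,ds,\qquad J(\lambda)=\int_{\mathcal V}p\,H(\lambda)\,du .$$

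There is a unique continuous positive probability density $\lambda^*$ for which $pH'(\lambda^*)$ is constant. Along the sequence, $r(S_{n,k})\to\lambda^*$ and

$$\frac{W(S_{n,k})-kb_n}{a_n}\to J(\lambda^*).$$

The expected utility of $n$ independent draws from $\lambda^*$ has the same normalized limit.

*Proof.* **The limiting problem.** The bounds on $G_n$ pass to $g$. They show that $H$ is finite on $(0,\infty)$, that $H(0)=-\infty$, and that

$$H'(x)=\int g(s)\phi'(xg(s))\,ds .$$

This derivative is continuous and strictly decreasing. It tends to $\int g=\infty$ as $x\downarrow0$, and to $0$ as $x\to\infty$. Hence there is exactly one $z>0$ for which $\lambda^*=(H')^{-1}(z/p)$ has integral $1$.

Strict concavity gives

$$pH(\lambda)\le pH(\lambda^*)+z(\lambda-\lambda^*),$$

with equality only where $\lambda=\lambda^*$. So $\lambda^*$ is the unique maximizer of $J$, up to null sets, among nonnegative functions of integral at most $1$.

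**Upper bound.** Suppose $r(S_n)\to\alpha$. Write $\alpha=\lambda\,du+\alpha_\perp$, with $\alpha_\perp$ singular. Fix $s$ and put $t=b_n+a_ns$, so that $t\to x^*$. Given $u$, the count $N(t)$ has mean

$$\Lambda_n(u)=\sum_i\bar F(t+\|u-v_i\|^\nu).$$

By Lemma A.2(a), $\int p\Lambda_n=O(G_n(s))$. Each Bernoulli summand has mean at most $\bar F(t)\to0$. Thus (3) gives

$$\mathbb E\min\{N(t),k\}=\int p\,\phi(\Lambda_n)\,du+o(1).$$

For any continuous $w\ge0$ on $\mathcal V$, concavity gives $\phi(\Lambda_n)\le\phi(w)+\phi'(w)(\Lambda_n-w)$. Applying Lemma A.2(b) to $\psi=p\phi'(w)$, we obtain

$$\limsup_n\mathbb E\min\{N(t),k\}\le\int p\,[\phi(w)-w\phi'(w)]\,du+g(s)\int p\,\phi'(w)\,d\alpha .$$

By Lusin's theorem, there are continuous $w_j\ge0$ tending to $g(s)\lambda$ almost everywhere for volume, and to $\infty$ almost everywhere for $\alpha_\perp$. Both integrands are bounded, and $\phi'(\infty)=0$. Letting $j\to\infty$ gives

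$$\limsup_n\mathbb E\min\{N(t),k\}\le\int p\,\phi(g(s)\lambda)\,du .$$

Now use (2), with $t=b_n+a_ns$. The expected integrand is at most $0$ for $s<0$, and at most $O(e^{-s})$ for $s\ge0$. The reverse Fatou lemma yields

$$\limsup_n\frac{W(S_n)-kb_n}{a_n}\le J(\lambda).\tag{16}$$

**Lower bound.** Draw the items independently from $\lambda^*$. Given $u$, the count $N(t)$ is binomial with mean $n\mathcal K_t\lambda^*(u)$. For fixed $s$ and almost every $u$, Lemma A.2(c) shows that this mean tends to $g(s)\lambda^*(u)$. Hence

$$\mathbb E_u\min\{N(t),k\}\to\phi(g(s)\lambda^*(u)).$$

To apply Fatou's lemma in (2), we must control very negative $s$. Increase $t_1$ so that Lemma A.2(d) holds for $t_1\le t<x^*$.

For $s\le-1$ with $t\ge t_1$, the mean of $N(t)$ is at least $c_1|s|^q$ for a constant $c_1>0$. Therefore

$$k-\mathbb E_u\min\{N(t),k\}\le ke^k\,\mathbb E_ue^{-N(t)}\le ke^{k-c_1|s|^q/2},$$

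which is integrable in $s$.

For $t<t_1$, a sampled item has value at most $t$ with probability at most $1-c_2$, for a constant $c_2>0$. This probability is also at most $F(t+\operatorname{diam}(\mathcal V)^\nu)$. So

$$\Pr(N(t)<k)\le n^k(1-c_2)^{n-k}F(t+\operatorname{diam}(\mathcal V)^\nu).$$

The integral over $t<t_1$ is exponentially small in $n$, and hence is $o(a_n)$.

Fatou's lemma now shows that the normalized expected utility of the random set has lower limit at least $J(\lambda^*)$. The optimal set does at least as well. By (16), every limit point $\alpha$ of $r(S_{n,k})$ has $J(\lambda)\ge J(\lambda^*)$. Thus $\lambda=\lambda^*$ and $\alpha_\perp=0$. Compactness gives convergence of the representations, and (16) gives convergence of both utilities. ∎

### A.5 Proof of Theorem 3

**Part (i).** The beta integral gives

$$G(x^*-y)\sim c\,\omega q\int_0^yz^{q-1}(y-z)^\beta\,dz=Ay^\theta .$$

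Take $b_n=x^*$ and $a_n=(An)^{-1/\theta}$. Then $g(s)=(-s)_+^\theta$, and the hypotheses of Lemma A.3 hold because $\theta>q$.

Let $\xi_j$ have the gamma distribution with shape $j$ and scale $1$. Since $k-\phi(\Lambda)=\sum_{j\le k}\Pr(\xi_j>\Lambda)$,

$$H(x)=-\sum_{j=1}^k\mathbb E(\xi_j/x)^{1/\theta}=-x^{-1/\theta}\sum_{j=1}^k\frac{\Gamma(j+1/\theta)}{\Gamma(j)} .$$

The condition that $pH'(\lambda^*)$ be constant gives $\lambda^*=p^\gamma/\int p^\gamma$. Finally, $\int p\,(\lambda^*)^{-1/\theta}=(\int p^\gamma)^{1/\gamma}$, which gives the stated constant.

**Part (ii).** Here $q\ge1$, and $G$ has two shape properties.

- $G^{1/q}$ is convex. Indeed, $t\mapsto(\varepsilon-t)_+$ is convex and nonnegative, so Minkowski's inequality applies.
- $G$ is log-concave. Indeed, $z^{q-1}\bar F(t+z)\mathbf 1_{z>0}$ is jointly log-concave, and marginals of log-concave functions are log-concave by Prékopa's theorem [16].

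The function $G$ is differentiable with $G'<0$ below $x^*$. Define $b_n$ by $G(b_n)=1/n$, and put $a_n=G(b_n)/|G'(b_n)|$. Then $b_n\to x^*$, $G_n(0)=1$ and $G_n'(0)=-1$. The two shape properties imply

$$(1-s/q)_+^q\le G_n(s)\le e^{-s}\qquad\text{for all }s.$$

Convexity gives $G(b_n+a_n/2)\ge G(b_n)/2$, so $a_n\to0$ by (15). It also gives $a_n\ge1/(n|G'(t_1)|)$ for any fixed $t_1<x^*$ and large $n$.

Take a subsequence along which $r(S_{n,k})$ converges. The $G_n$ are convex and locally uniformly bounded, so a further subsequence converges pointwise to some $g$. Lemma A.3 applies, and the limit has a density $\lambda$ with $pH'(\lambda)$ constant.

The function $g$ inherits both shape properties and the displayed bounds. It is therefore a strictly decreasing bijection from $\{g>0\}$ onto $(0,\infty)$. Using the right derivative of $g$, define

$$\chi(y)=\frac{y}{|g'(g^{-1}(y))|}.$$

Log-concavity of $g$ says that $\chi(y)$ is nondecreasing. Convexity of $g^{1/q}$ says that $y^{-1/q}\chi(y)$ is nonincreasing. Substituting $z=xg(s)$ in the formula for $H'$ gives

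$$xH'(x)=\int_0^\infty\chi(z/x)\,\phi'(z)\,dz .$$

It follows that $xH'(x)$ is nonincreasing and $x^{1+1/q}H'(x)$ is nondecreasing.

Suppose $p(u)\ge p(u')$. Since $H'(\lambda)$ is a constant multiple of $1/p$, we have $\lambda(u)\ge\lambda(u')$. The two monotonicity statements then give

$$\frac{\lambda(u)}{p(u)}\le\frac{\lambda(u')}{p(u')},\qquad\frac{\lambda(u)^{1+1/q}}{p(u)}\ge\frac{\lambda(u')^{1+1/q}}{p(u')}.$$

Since $q/(q+1)=d/(d+\nu)$, this is (1). ∎

### A.6 Proof of Corollary 4

Let $\gamma_0=d/(d+\nu)$ and $p_a=p^a/\int p^a$. In both parts of Theorem 3, the limiting density $\lambda$ satisfies (1). Thus $\lambda/p$ is a nonincreasing function of $p$, and $\lambda/p_{\gamma_0}$ is a nondecreasing function of $p$.

The set $E=\{\lambda>p\}$ is therefore a sublevel set of $p$. Since $\lambda/p_{\gamma_0}$ is no larger on $E$ than off it, $\int_E\lambda\le\int_Ep_{\gamma_0}$. Consequently,

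$$\mathrm{TV}(\lambda,p)=\int_E(\lambda-p)\le\mathrm{TV}(p_{\gamma_0},p).$$

Every log-concave density $\rho$ on $\mathbb R^d$ satisfies $\mathrm{Var}_\rho(\log\rho)\le d$. This is due to Nguyen and to Wang; see [17, Theorem 2.3]. Applied to $p_a$, it shows that $\Psi(a)=\log\int p^a$ satisfies $\Psi''(a)=\mathrm{Var}_{p_a}(\log p)\le d/a^2$. By Taylor's formula,

$$\mathrm{KL}(p\,\|\,p_{\gamma_0})=\int_{\gamma_0}^1(a-\gamma_0)\Psi''(a)\,da\le\frac{d(1-\gamma_0)^2}{2\gamma_0^2}=\frac{\nu^2}{2d}.$$

Pinsker's inequality now gives $\mathrm{TV}(\lambda,p)\le\nu/(2\sqrt d)$. ∎
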